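# Farkas' lemma beyond closedness: an intrinsic characterisation of the admissible cones in separable Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pouchol, Trélat and Zhang proved a Farkas lemma for every convex cone generated by a bounded closed convex set, and asked for a direct description of these cones. We give one in separable Hilbert spaces. A convex cone has such a generator if and only if it is a countable union of closed convex sets and satisfies a summability condition on sequences of weakly compact subsets. The same two conditions characterise the bounded linear images of closed convex cones of Hilbert spaces, and the cones for which a Farkas inequality of this form can hold at all. The result extends to the relaxation of weakly $\sigma$-compact nonconvex cones. In infinite dimension it is sharp in two ways: the summability condition cannot be restricted to norm-compact sets, and the class of cones is complete coanalytic. Finally, we determine which of these cones have a largest generator.

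## 1 Introduction and main results

Let $X$ be a real separable Hilbert space and $P\subset X$ a convex cone. All our cones contain $0$. Given a Hilbert space $Y$, an operator $A\in\mathcal L(X,Y)$ and $b\in Y$, a Farkas lemma uses a dual condition to decide whether
$$Ax=b,\qquad x\in P$$
has a solution. Our purpose is to identify the cones for which this can be done by a single dual inequality.

### 1.1 Farkas' lemma and generators

The classical alternative requires $A(P)$ to be closed [3]. Hernández-Lerma and Lasserre [5, 9] obtained a quantitative version which only requires $P$ to be closed. Pouchol, Trélat and Zhang [12], following their work on constrained control [11], weakened this requirement in turn.

Call $K$ a **generator** of $P$ if $K$ is bounded, closed and convex, contains $0$, and satisfies $\operatorname{cone}(K):=\mathbb R_+K=P$. Write $\sigma_K$ for its support function.

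**Theorem 1.1** ([12, Theorem 1.3(ii)]). *If $K$ is a generator of $P$, then*
$$b\in A(P)\iff \exists C>0,\ \forall y\in Y,\quad \langle b,y\rangle\le C\,\sigma_K(A^*y).$$

The hypothesis asserts the existence of an auxiliary set, and gives no way of recognising the cones that satisfy it. Section 1.5 of [12] asks for a direct description of these cones. It also asks whether an optimal or generic generator can be singled out.

### 1.2 Main contributions

- We characterise the cones that have a generator by two conditions involving only the cone (Theorem 1.2).
- We extend the characterisation to the relaxation of nonconvex cones (Theorem 1.3).
- We show that its natural simplifications fail in infinite dimension, and we compute the exact complexity of the class (Theorems 1.4 and 1.5).
- We characterise the cones that have a largest generator (Theorem 1.6).

**Related literature.** Linear images of closed cones are a conic counterpart of operator ranges [4]. For a subspace, the Baire argument behind Grothendieck's factorisation theorem reduces the question to sequences of vectors. Stability under convex series goes back to Jameson [6], and linear images of sets with this property are studied in [1]. Theorem 1.4 shows that conditions of this sequential kind do not settle the question for cones. We know of no earlier intrinsic characterisation.

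Our method borrows from descriptive set theory. The exhaustion argument and the tree of Section 3.3 follow the Hurewicz-type theorems of [8, 13]. The merging of two countable families in Section 3.2 is modelled on the separation of analytic gaps [2, 14]. Coanalytic completeness appears in [15] for a different problem, the closedness of linear images of a fixed cone.

### 1.3 Existence of a generator: necessary and sufficient conditions

A **portion** of a weakly compact set $F$ is a nonempty subset of $F$ which is relatively open for the weak topology.

#### 1.3.1 Convex cone

We consider the following two conditions.

**(U)** $P$ is a countable union of closed convex sets.

**(Σ)** For every sequence $(F_n)$ of nonempty weakly compact subsets of $P$, there are portions $W_n$ of $F_n$ and numbers $\varepsilon_n>0$ such that
$$\sum_n\lambda_nx_n\in P\qquad\text{whenever } x_n\in W_n\text{ and }0\le\lambda_n\le\varepsilon_n\text{ for all }n. \tag{1}$$

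Since each $F_n$ is bounded, the $\varepsilon_n$ can always be decreased so that these series converge absolutely.

**Theorem 1.2.** *Let $P$ be a convex cone in a separable Hilbert space $X$. The following are equivalent.*

*(i) $P$ has a generator.*

*(ii) $P$ is the image of a closed convex cone of a Hilbert space under a bounded linear map.*

*(iii) There is a function $p:X\to[0,+\infty]$ such that, for all $Y$, $A$ and $b$,*
$$b\in A(P)\iff\exists C>0,\ \forall y\in Y,\quad\langle b,y\rangle\le C\,p(A^*y).$$

*(iv) $P$ satisfies (U) and (Σ).*

The equivalence of (i), (ii) and (iii) is elementary. The substance of the theorem is that (iv) implies (i). Condition (Σ) only controls a small part of each of countably many sets, and the choices made for different sequences need not be compatible. A generator has to absorb every point of $P$ at once.

**Corollary 1.1.** *If $P$ contains the sum of every absolutely convergent series of its elements, then $P$ has a generator if and only if (U) holds. In finite dimension, a convex cone has a generator if and only if it is an $F_\sigma$ set.*

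**Remark 1.1.** The two conditions are independent. In $\ell^2$, the space of finitely supported sequences satisfies (U) but not (Σ). The subspace $\ell^{1/2}$ is weakly $\sigma$-compact and satisfies (Σ) but not (U); see Appendix A.

#### 1.3.2 General cone

In [12], a nonconvex cone $P=\operatorname{cone}(K)$ is relaxed to $P_r=\operatorname{cone}(\overline{\operatorname{conv}}\,K)$, which depends on the choice of $K$. The next result says when this choice can keep $P_r$ inside a prescribed cone $Q$. Let **(Σ$_Q$)** denote condition (Σ), with the sums in (1) required to lie in $Q$.

**Theorem 1.3.** *Let $P\subset Q$ be cones in a separable Hilbert space. Assume that $P$ is a countable union of weakly compact sets, and that $Q$ is convex and satisfies (U). The following are equivalent.*

*(a) There is a weakly compact set $K\ni0$ such that $\operatorname{cone}(K)=P$ and $\overline{\operatorname{conv}}\,K\subset Q$.*

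*(b) $P$ satisfies (Σ$_Q$).*

By Milman's theorem, such a set $K$ satisfies the extremality hypothesis (E) of [12]. If $\operatorname{conv}(P)$ satisfies (U), taking $Q=\operatorname{conv}(P)$ tells us exactly when a weakly compact $K$ can be chosen with $P_r=\operatorname{conv}(P)$.

### 1.4 Sharpness

A bounded set $S$ is **$\sigma$-convex** if it contains all countable convex combinations of its elements.

**Theorem 1.4.** *Every infinite-dimensional separable Hilbert space contains a convex cone $P$ which has no generator, although:*

*(i) $P$ satisfies (U);*

*(ii) $P=\operatorname{cone}(S)$ for a bounded $\sigma$-convex set $S\ni0$;*

*(iii) the conclusion of (Σ) holds for every sequence of nonempty norm-compact subsets of $P$.*

In particular, (Σ) cannot be tested on sequences of vectors. By (ii), this cone is a bounded linear image of the positive cone of $\ell^1(S)$, so Hilbert spaces cannot be replaced by Banach spaces in Theorem 1.2(ii).

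Let $B$ be the closed unit ball of $X$. A **code** is a sequence $(Q_n)_{n\ge1}$ of weakly compact convex sets such that
$$0\in Q_n\subset2^nB,\qquad 2Q_n\subset Q_{n+1}. \tag{2}$$
The unions $\bigcup_nQ_n$ of codes are exactly the convex cones satisfying (U), as we check in Section 2.2. Codes form a compact metrisable space $\mathcal C$ for the product of the Vietoris topologies induced by the weak topology.

**Theorem 1.5.** *If $X$ is separable and infinite-dimensional, the set of codes whose cone has a generator is a complete coanalytic subset of $\mathcal C$.*

The definition of this set, with its quantifiers $\exists K\,\forall x$, only places it in the class $\mathbf\Sigma^1_2$. Our characterisation lowers this to $\mathbf\Pi^1_1$. Completeness means that no Borel criterion, and not even an analytic one, can replace it.

### 1.5 Choice of a generator

A generator $K$ of $P$ is **largest** if every generator of $P$ is contained in a multiple of $K$. The function $\sigma_K$ in Theorem 1.1 is then determined by $P$, up to two-sided multiplicative constants.

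**Theorem 1.6.** *Let $K$ be a generator of $P$. Then $P$ has a largest generator if and only if $P\cap(K-K)$ is closed, and in that case $P\cap(K-K)$ is a largest generator. In finite dimension, this happens if and only if $P$ is closed.*

### 1.6 Remarks and perspectives

**Domains of convex functions.** A nonempty convex set $D\subset X$ is the domain of a proper lower semicontinuous convex function if and only if $\operatorname{cone}(\{1\}\times D)$ has a generator (Appendix A). Theorem 1.2 therefore describes these domains too.

**Generalisations.** The proof of Theorem 1.3 uses the Hilbert structure only through two facts: closed balls are weakly compact, and some norm induces the weak topology on bounded sets. Theorem 1.3 and the equivalence (i)⇔(iv) thus hold in separable reflexive Banach spaces. We do not know whether they hold in nonseparable Hilbert spaces.

## 2 Mathematical framework

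### 2.1 Notations

We write $[0,\varepsilon]S=\{\lambda x,\ 0\le\lambda\le\varepsilon,\ x\in S\}$, and call $S$ **star-shaped** if $[0,1]S\subset S$. Given an orthonormal basis $(f_n)$ of $X$, the Hilbertian norm defined by
$$\|x\|_w^2=\sum_n2^{-n}\langle x,f_n\rangle^2$$
induces the weak topology on bounded sets. In particular $B^{\mathbb N}$, with the product of the weak topologies, is compact and metrisable.

We use two standard facts.

- If $S$ is weakly compact, then $\overline{\operatorname{conv}}\,S$ is the set of barycentres of Borel probability measures on $S$ [10, Proposition 1.2].
- If weakly compact sets $S_j$ satisfy $0\in S_j\subset j^{-1}B$, then their union is weakly compact.

### 2.2 Shielded sets and wild sequences

From here to the end of Section 3.3, $P$ and $Q$ are as in Theorem 1.3.

Start from the closed convex sets given by (U) for $Q$. Intersect them with balls, rescale, and take convex hulls with $0$. This gives weakly compact convex sets $0\in C_j\subset B$ whose cones cover $Q$. Then $Q_n=2^n\operatorname{conv}(C_1\cup\dots\cup C_n)$ is a code with union $Q$. Conversely, the union of a code is clearly a convex cone satisfying (U).

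If $P=\bigcup_jG_j$ with $G_j$ weakly compact and nonempty, set
$$P_n=Q_n\cap[0,1](G_1\cup\dots\cup G_n).$$
These sets increase, cover $P$, and are weakly compact and star-shaped.

Call a set **confined** if it is contained in some $Q_n$. By (2), finite unions, finite sums and nonnegative multiples of confined sets are confined. We say that $z\in Q$ **shields** a set $S$ if $z+\theta S$ is confined for some $\theta>0$.

**Lemma 2.1.**

*(a) If $z$ shields $S$, then $z+N^{-1}(S\cup\{0\})\subset Q_N$ for all large $N$.*

*(b) If $z$ shields $S$ and $z'-cz\in Q$ for some $c>0$, then $z'$ shields $S$.*

*(c) If $z$ shields finitely many sets, then it shields their union.*

*Proof.* For large $N$, the convex set $Q_N$ contains $z$ and $z+\theta S$, and $N^{-1}\le\theta$. This proves (a), and (c) follows. For (b), write $z'+c\theta S=(z'-cz)+c(z+\theta S)$. ∎

**Definition 2.1.** A sequence $v=(v_k)$ in $P\cap B$ is **wild** if
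$$v_1+\dots+v_M+N^{-1}v_k\notin Q_N\qquad\text{whenever } k>\max(M,N),\quad M,N\ge1. \tag{3}$$

Let $Z$ be the set of wild sequences. For $n\ge0$ and $m\ge1$, let $Z_{n,m}$ be the set of $v\in B^{\mathbb N}$ such that $v_1,\dots,v_n\in P_m$ and (3) holds for $k\le n$. This set is relatively open in a compact subset of $B^{\mathbb N}$, hence $\sigma$-compact. Moreover,
$$Z=\bigcap_n\bigcup_mZ_{n,m}. \tag{4}$$

**Definition 2.2.** A set $L\subset X$ is **absorbing** if it is weakly closed and star-shaped, and $P\subset\operatorname{cone}(L)$. A set $E\subset Z$ is **negligible** if there are absorbing sets $L_1,L_2,\dots$ with the following property: for each $v\in E$, there is a $j$ such that $v_k\in L_j$ for only finitely many $k$.

Subsets and countable unions of negligible sets are negligible. Finite intersections of absorbing sets are absorbing.

## 3 Proofs

**Outline of the proofs.** Section 3.1 shows that wild sequences detect whether the closed convex hull of a weakly compact subset of $P\cap B$ leaves $Q$. The proof of Theorem 1.3 then rests on a dichotomy.

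- If $Z$ is negligible, we construct the set $K$ (Section 3.2).
- If it is not, we construct countably many weakly compact sets violating (Σ$_Q$) (Section 3.3).

Section 3.4 concludes, and Section 3.5 proves Theorem 1.6.

### 3.1 Wild sequences and closed convex hulls

**Lemma 3.1.** *Let $v$ be wild and let $J\subset\mathbb N$ be infinite.*

*(a) No finite nonnegative combination of terms of $v$ shields $\{v_k,\ k\in J\}$.*

*(b) There are $\lambda_k\ge0$ with $\sum_{k\in J}\lambda_k\le1$ and $\sum_{k\in J}\lambda_kv_k\notin Q$.*

*Proof.* (a) Otherwise, by Lemma 2.1(b), some $v_1+\dots+v_M$ shields this set. Lemma 2.1(a) then contradicts (3) for large $k\in J$.

(b) Set $z_0=0$, $k_0=0$ and $\theta_1=1/2$. Given $z_{j-1}$, $k_{j-1}$ and $\theta_j$, part (a) provides $k_j\in J$ with $k_j>k_{j-1}$ and
$$z_j:=z_{j-1}+\theta_jv_{k_j}\notin Q_j.$$
Let $d_j=\operatorname{dist}(z_j,Q_j)>0$ and $\theta_{j+1}=\min(\theta_j/2,d_j/4)$. The limit $z=\sum_j\theta_jv_{k_j}$ satisfies $\|z-z_j\|\le2\theta_{j+1}<d_j$. Hence it belongs to no $Q_j$. ∎

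The converse has to deal with integrals as well as series. We obtain it by sampling a representing measure.

**Lemma 3.2.** *If a weakly compact set $S\subset P\cap B$ contains no wild sequence, then $\overline{\operatorname{conv}}\,S\subset Q$.*

*Proof.* We first claim that, for every sequence $(u_i)$ in $S$, some partial sum $u_1+\dots+u_M$ shields $\{u_i,\ i\ge1\}$.

Set $v_1=u_1$, and choose $v_2,v_3,\dots$ among the $u_i$, subject to (3), for as long as possible. The process must stop, say after $v_n$. Then, for each $i$, there are $M,N\le n$ with
$$v_1+\dots+v_M+N^{-1}u_i\in Q_N.$$
Thus $\{u_i,\ i\ge1\}$ is a finite union of sets, each shielded by a finite sum of terms of $(u_i)$. The claim follows from Lemma 2.1(b) and (c).

Now let $x\in\overline{\operatorname{conv}}\,S$ be the barycentre of a probability measure $\mu$ on $S$. Replacing $S$ by the support of $\mu$, we may assume that $\mu$ has full support. Let $S_0=S\cup\{0\}$, and consider the compact sets
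$$E_{M,N}=\{(u_1,\dots,u_M)\in S^M,\quad u_1+\dots+u_M+N^{-1}S_0\subset Q_N\}.$$

For $\mu^{\otimes\mathbb N}$-almost every sequence $(u_i)$, the terms are weakly dense in $S$. For such a sequence, the claim, Lemma 2.1(a) and the weak closedness of $Q_N$ give $M,N$ with $(u_1,\dots,u_M)\in E_{M,N}$. Hence we may fix $M,N$ such that $\mu^{\otimes M}(E_{M,N})>0$.

Let $z$ be the average of $u_1+\dots+u_M$ over $E_{M,N}$. Since $Q_N$ is closed and convex,
$$z+N^{-1}\,\overline{\operatorname{conv}}\,S_0\subset Q_N. \tag{5}$$
The marginals of the normalised restriction of $\mu^{\otimes M}$ to $E_{M,N}$ have bounded densities with respect to $\mu$. Therefore $z=\int\varphi(u)\,u\,d\mu(u)$ for a bounded function $\varphi\ge0$.

Choose $c>0$ with $c\varphi\le1$. As the sets $Q_m$ increase and cover $S$, we may then choose $m$ with $\mu(S\setminus Q_m)\le c/N$. We have
$$x=\Big(cz+\int_{S\setminus Q_m}(1-c\varphi)\,u\,d\mu\Big)+\int_{S\cap Q_m}(1-c\varphi)\,u\,d\mu.$$
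The first integral lies in $cN^{-1}\overline{\operatorname{conv}}\,S_0$, so the bracket lies in $cQ_N$ by (5). The second integral lies in $Q_m$. Hence $x\in Q$. ∎

### 3.2 Construction of a generating set

**Proposition 3.1.** *If $Z$ is negligible, then Theorem 1.3(a) holds.*

*Proof.* Let $(L_j)$ witness that $Z$ is negligible. Taking finite intersections, we may assume that this sequence decreases. Define
$$K=\bigcup_{j\ge1}\big(P_j\cap L_j\cap j^{-1}B\big).$$
This is a weakly compact subset of $P\cap B$ containing $0$. If $x\in P_j$, all small multiples of $x$ belong to $P_j\cap L_j\cap j^{-1}B$. Hence $\operatorname{cone}(K)=P$.

Suppose that $K$ contains a wild sequence $v$. For some $j$, we have $v_k\notin L_j$ for all large $k$. Since $K\subset P_j\cup L_j$, these terms belong to $P_j\subset Q_j$. They are thus shielded by $0$, contrary to Lemma 3.1(a). Lemma 3.2 now gives $\overline{\operatorname{conv}}\,K\subset Q$. ∎

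### 3.3 Construction of an obstruction

**Lemma 3.3.** *Let $E\subset Z$ be non-negligible and let $n\ge0$. There are $m$ and a nonempty weakly compact set $F\subset P_m$ such that, for every portion $W$ of $F$ and every $\varepsilon>0$, the set*
$$E(W,\varepsilon):=\{v\in E,\quad v_k\in[0,\varepsilon]W\text{ for some }k>n\}$$
*is non-negligible.*

*Proof.* Suppose not. Call a weakly compact set $G\subset P$ *thin* if $E(G,\varepsilon)$ is negligible for some $\varepsilon>0$.

Fix $m$. Let $O$ be the union of all relatively weakly open subsets of $P_m$ that can be covered by countably many thin sets. By Lindelöf's property, $O$ itself can be so covered.

Assume that $F=P_m\setminus O$ is nonempty. It is weakly compact, so by our supposition there are a weakly open set $U$ and $\varepsilon>0$ such that $W=U\cap F$ is nonempty and $E(W,\varepsilon)$ is negligible. The set $W$ is a countable union of weakly compact sets, all of which are thin. Hence $U\cap P_m\subset W\cup O$ is covered by countably many thin sets. This forces $U\cap P_m\subset O$, contradicting $W\ne\emptyset$. Thus $O=P_m$.

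It follows that $P$ is covered by nonempty thin sets $G_1,G_2,\dots$ Choose $\varepsilon_i>0$ so small that $E(G_i,\varepsilon_i)$ is negligible and $\varepsilon_iG_i\subset i^{-1}B$. The set
$$L=\bigcup_i[0,\varepsilon_i]G_i$$
is weakly compact and absorbing. If $v\in E$ belongs to none of the sets $E(G_i,\varepsilon_i)$, then $v_k\notin L$ for all $k>n$. Such sequences form a negligible set. So $E$ is a countable union of negligible sets, a contradiction. ∎

Consider the open $\|\cdot\|_w$-balls with rational radius and centre in a fixed countable dense set. Let $(O_i,r_i)_{i\ge1}$ enumerate all pairs made of such a ball and a positive rational number. Let $\overline O_i$ be the corresponding closed ball. For any portion $W$ of a weakly compact set $F$ and any $\varepsilon>0$, there is an $i$ such that
$$O_i\cap F\ne\emptyset,\qquad\overline O_i\cap F\subset W,\qquad r_i\le\varepsilon. \tag{6}$$

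If $s$ is a finite sequence of integers, $|s|$ denotes its length and $si$ its extension by $i$.

**Definition 3.1.** An **escape tree** is a set $\mathcal T$ of finite sequences of positive integers, containing the empty sequence, together with the following data for each $s\in\mathcal T$:

- an integer $m_s$;
- a nonempty compact set $\Lambda_s\subset Z_{|s|,m_s}$;
- a nonempty weakly compact set $F_s\subset P_{m_s}$.

Whenever $s\in\mathcal T$ and $O_i\cap F_s\ne\emptyset$, we require that $si\in\mathcal T$, that $\Lambda_{si}\subset\Lambda_s$, and that for some $k>|s|$,
$$\forall v\in\Lambda_{si},\qquad v_k\in[0,r_i](\overline O_i\cap F_s). \tag{7}$$

**Proposition 3.2.** *If $Z$ is not negligible, there is an escape tree.*

*Proof.* We argue by induction on $|s|$, keeping $\Lambda_s\cap Z$ non-negligible. Start with $\Lambda_\emptyset=B^{\mathbb N}$.

Given $\Lambda_s$, apply Lemma 3.3 with $E=\Lambda_s\cap Z$ and $n=|s|$. This defines $F_s$, and we increase $m_s$ if needed.

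Let $i$ satisfy $O_i\cap F_s\ne\emptyset$. The set $E(O_i\cap F_s,r_i)$ is non-negligible. Hence, for some $k>|s|$, the compact set
$$\Lambda'=\{v\in\Lambda_s,\quad v_k\in[0,r_i](\overline O_i\cap F_s)\}$$
has non-negligible intersection with $Z$. By (4), $Z$ is covered by countably many compact sets, each contained in some $Z_{|s|+1,m}$. For one of them, say $\Lambda''$, the set $\Lambda'\cap\Lambda''\cap Z$ is non-negligible. We put $\Lambda_{si}=\Lambda'\cap\Lambda''$. ∎

**Proposition 3.3.** *If there is an escape tree, then (Σ$_Q$) fails.*

*Proof.* Assume (Σ$_Q$), and apply it to the countable family $(F_s)_{s\in\mathcal T}$. We obtain portions $W_s$ and numbers $\varepsilon_s$.

Define a branch by $s_0=\emptyset$ and $s_{n+1}=s_ni$, where $i$ satisfies (6) for $F_{s_n}$, $W_{s_n}$ and $\varepsilon_{s_n}$. The nonempty compact sets $\Lambda_{s_n}$ decrease, so they have a common point $v$. By (4), $v$ is wild. By (7), there are integers $k_n>n$ such that
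$$v_{k_n}\in[0,\varepsilon_{s_n}]W_{s_n}.$$

Let $J=\{k_n,\ n\ge0\}$, an infinite set. To each $k\in J$ assign one node $s_n$ with $k_n=k$. Distinct elements of $J$ receive distinct nodes. The series given by Lemma 3.1(b) can therefore be written $\sum_{s\in\mathcal T}\lambda'_sx_s$, with $x_s\in W_s$ and $0\le\lambda'_s\le\varepsilon_s$, where unused nodes have coefficient $0$. It converges absolutely and its sum is not in $Q$, a contradiction. ∎

### 3.4 Necessary and sufficient conditions

*Proof of Theorem 1.3.* Assume (a), and let $K_r=\overline{\operatorname{conv}}\,K$. Each $F_n$ is covered by the weakly closed sets $mK_r$, $m\ge1$. By Baire's theorem, it has a portion $W_n\subset m_nK_r$. With $\varepsilon_n=2^{-n}/m_n$, all the sums in (1) belong to $K_r\subset Q$. This proves (b).

Conversely, (b) excludes escape trees by Proposition 3.3. Then $Z$ is negligible by Proposition 3.2, and (a) follows from Proposition 3.1. ∎

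We have also proved that
$$\text{(a) fails}\iff\text{there is an escape tree}. \tag{8}$$

*Proof of Theorem 1.2.* A cone with a generator $K$ is the union of the sets $mK$, so it satisfies (U). A cone satisfying (U) is a countable union of weakly compact sets. Hence (i)⇔(iv) is Theorem 1.3 with $Q=P$.

If $K$ is a generator, $P$ is the projection of the closed convex cone $\{(x,t),\ t\ge0,\ x\in tK\}$. Conversely, let $P=A(P')$ with $P'$ a closed convex cone. The image under $A$ of the intersection of $P'$ with the unit ball is weakly compact, so it is a generator. Thus (i)⇔(ii).

Theorem 1.1 gives (i)⇒(iii). Assume (iii), take $A=\mathrm{Id}$, and set
$$L=\{x\in X,\quad\langle x,y\rangle\le p(y)\text{ for all }y\in X\}.$$
This set is closed and convex, contains $0$, and satisfies $\operatorname{cone}(L)=P$. Hence $L\cap B$ is a generator. ∎

*Proof of Corollary 1.1.* Under the first assumption, (Σ) holds with $W_n=F_n$.

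In finite dimension this assumption is always satisfied. Indeed, let $\Gamma$ be the convex cone generated by the terms of a convergent series in $P$. A sufficiently long partial sum lies in the relative interior of $\Gamma$, and the remainder lies in $\overline\Gamma$. So the sum lies in $\Gamma\subset P$. Finally, convex hulls of compact sets are compact in finite dimension, so (U) amounts to $P$ being an $F_\sigma$. ∎

### 3.5 Largest generators

*Proof of Theorem 1.6.* For any generator $K$, the set $K-K$ is weakly compact, convex and symmetric. It is therefore the unit ball of a complete norm on $P-P$. By the closed graph theorem, two generators give equivalent norms. This has two consequences:

- the closedness of $P\cap(K-K)$ does not depend on $K$;
- every generator is contained in a multiple of $P\cap(K-K)$.

So if $P\cap(K-K)$ is closed, it is a largest generator.

Conversely, let $K$ be a largest generator. It is enough to find $c$ such that $P\cap(K-K)\subset cK$, since then $P\cap(K-K)=cK\cap(K-K)$ is closed.

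If there is no such $c$, pick $x_n=a_n-b_n\in P$ with $a_n,b_n\in K$ and $2^{-n}x_n\notin nK$. Set $\bar b=\sum_n2^{-n}b_n\in K$. Since $K$ is closed, we may choose $0<\delta_n\le2^{-n}$ such that
$$y_n:=2^{-n}x_n+\delta_n\bar b\notin nK.$$
As $y_n\to0$, the set $C=\{\sum_n\lambda_ny_n,\ \lambda_n\ge0,\ \sum_n\lambda_n\le1\}$ is compact and convex.

We claim that $C\subset P$. For $\lambda\ne0$, let $\delta=\sum_n\lambda_n\delta_n>0$, and choose $N$ such that $\lambda_n\le\delta$ for $n>N$. Then
$$\sum_n\lambda_ny_n=\sum_{n\le N}2^{-n}(\lambda_nx_n+\delta b_n)+\sum_{n>N}2^{-n}\lambda_na_n+\sum_{n>N}2^{-n}(\delta-\lambda_n)b_n.$$
The three terms belong to $P$, $K$ and $\delta K$ respectively, which proves the claim. Hence $K+C$ is a generator. It contains every $y_n$, so it lies in no multiple of $K$, a contradiction.

In finite dimension, $K-K$ is a neighbourhood of $0$ in $P-P$, which gives the last assertion. ∎

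## 4 Counterexamples and complexity

### 4.1 Cones with prescribed faces

Let $\Omega$ be the closed unit ball of $\ell^2$, with its weak topology. Let $H$ be the Hilbert space of sequences $t=(t_n)$ in $\ell^2$ such that $\|t\|^2=\sum_n2^{-n}\|t_n\|^2<\infty$.

The set $T=\Omega^{\mathbb N}\subset H$ is weakly compact and convex, and its weak topology is the product topology. Fixing a unit vector of $\ell^2$, we identify $I=[0,1]^{\mathbb N}$ with a subset of $T$. We order $I$ coordinatewise and write $e_n$ for its coordinate sequences. We work in $X=\mathbb R\times H\times\mathbb R\times H$, which is isometric to every infinite-dimensional separable Hilbert space.

Set $\hat t=(t,\|t\|_w^2)$, and consider the weakly compact convex set
$$\Delta=\{(t,\tau,x)\in T\times[0,1]\times I,\quad\tau\ge\|t\|_w^2\}.$$
If a probability measure $\mu$ on $\Delta$ has barycentre $(\hat t,x)$, then
$$\int\|t'-t\|_w^2\,d\mu=\int\|t'\|_w^2\,d\mu-\|t\|_w^2\le\int\tau'\,d\mu-\|t\|_w^2=0.$$
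Thus $t'=t$ and $\tau'=\|t\|_w^2$ almost everywhere, that is,
$$\mu\text{ is carried by }\{\hat t\}\times I. \tag{9}$$

Let $G_1\subset G_2\subset\cdots$ be weakly compact subsets of $T\times I$, containing $T\times\{0\}$, whose sections $G_N(t)\subset I$ are convex. Define
$$D_t=\bigcup_NG_N(t),\qquad\Delta_D=\{(t,\tau,x)\in\Delta,\quad\tau>\|t\|_w^2\ \text{ or }\ x\in D_t\},$$
and let $P_D=\operatorname{cone}(\{1\}\times\Delta_D)$. The weakly compact sets
$$R_N=\{(t,\tau,x)\in\Delta,\ \tau\ge\|t\|_w^2+1/N\}\cup\{(\hat t,x),\ (t,x)\in G_N\}$$
increase and cover $\Delta_D$. By (9) and the convexity of the sections, $\overline{\operatorname{conv}}\,R_N\subset\Delta_D$. Therefore $P_D$ is a convex cone satisfying (U), with code
$$Q_N=2^{N-1}\,[0,1]\big(\{1\}\times\overline{\operatorname{conv}}\,R_N\big). \tag{10}$$

### 4.2 Norm-compact sets do not suffice

*Proof of Theorem 1.4.* For $a\in\Omega$, let $\theta(a)=1-\|a\|$, a weakly upper semicontinuous function. Let $d_n(a)$ be the $\|\cdot\|_w$-distance from $a$ to $(1-1/n)\Omega$. If $\|a\|=1$, all the $d_n(a)$ are positive. If $\|a\|<1$, only finitely many are.

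Define weakly upper semicontinuous functions on $T$ by
$$w^0_n(t)=\theta(t_n),\qquad w^m_n(t)=\theta(t_1)\cdots\theta(t_{m-1})\,d_n(t_m)\quad(m\ge1).$$
We apply Section 4.1 to
$$G_N=\Big\{(t,x)\in T\times I,\quad x_n\le N\sum_{m=0}^Nw^m_n(t)\ \text{ for all }n\Big\}.$$
The cone $P=P_D$ then satisfies (i).

For $m\ge1$, let $T_m$ be the set of $t$ for which $m$ is the first index with $\|t_m\|=1$. Let $T_0$ be the set of $t$ with no such index. Put $w=w^0$ on $T_0$, and $w=w^0+w^m$ on $T_m$. All entries of $w(t)$ are positive, and every $w^j(t)$ not appearing in $w(t)$ is finitely supported. Consequently,
$$D_t=\{x\in I,\quad x\le Cw(t)\text{ for some }C>0\}. \tag{11}$$

*Proof of (ii).* Let
$$S=\{\rho(1,t,\tau,x),\quad0\le\rho\le1,\quad(t,\tau,x)\in\Delta,\quad\text{and }\big(\tau>\|t\|_w^2\text{ or }\rho x\le w(t)\big)\}.$$
This set is bounded and star-shaped, and $\operatorname{cone}(S)=P$ by (11).

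A nonzero countable convex combination $\sum_j\lambda_j\rho_j(1,q_j)$ of elements of $S$ has the form $\rho(1,q)$, with $0<\rho\le1$ and $q\in\Delta$. It belongs to $S$ if $q$ is not of the form $(\hat t,x)$. If $q=(\hat t,x)$, then (9) gives $q_j=(\hat t,x^j)$ whenever $\lambda_j\rho_j>0$. Hence $\rho x=\sum_j\lambda_j\rho_jx^j\le w(t)$. So $S$ is $\sigma$-convex.

*Proof of (iii).* The set $\Delta_D$ is covered by the following norm-closed subsets of $\Delta$, where $m,N\ge1$:

- $\{(t,\tau,x),\ \tau\ge\|t\|_w^2+1/N\}$;
- $\{(\hat t,x),\ x\le Nw^0(t)\}$;
- $\{(\hat t,x),\ \|t_m\|=1,\ \theta(t_j)\ge1/N\text{ for }j<m,\ x\le N(w^0(t)+w^m(t))\}$.

For each such set $R$, we have $\{1\}\times R\subset NS$. The sets $[0,k](\{1\}\times R)$, $k\ge1$, thus form a countable cover of $P$ by norm-closed sets, each contained in a multiple of $S$.

On a norm-compact set, the weak and norm topologies agree. By Baire's theorem, a nonempty norm-compact set $F_n\subset P$ therefore has a portion $W_n\subset c_nS$ for some $c_n>0$. By (ii), we may take $\varepsilon_n=2^{-n}/c_n$.

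*Absence of a generator.* Suppose that $K$ is a generator of $P$. By (11), the weakly continuous maps $p_n(t)=(1,\hat t,e_n)$ take their values in $P$.

We construct points $a_n\in\Omega$ and decreasing sets
$$\Pi_n=\{a_1\}\times\dots\times\{a_n\}\times\prod_{k>n}U^n_k,$$
where the $U^n_k$ are nonempty open subsets of $\Omega$, equal to $\Omega$ for large $k$. Each $\Pi_n$ is a Baire space. Start with $\Pi_0=T$.

The closed sets $\{t,\ p_n(t)\in MK\}$, $M\ge1$, cover $\Pi_{n-1}$. Hence $\Pi_{n-1}$ contains a set of the same form on which $p_n(t)\in M_nK$, for some integer $M_n\ge1$. The $n$-th factor of this set is weakly open in $\Omega$, so it contains a chord joining two points of the unit sphere through the open ball. On this chord we choose $a_n$ such that
$$0<\theta(a_n)\le\frac1{n2^nM_n}.$$
Fixing the $n$-th coordinate at $a_n$ defines $\Pi_n$.

The point $a=(a_n)$ belongs to $T_0$ and to every $\Pi_n$. Therefore
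$$\sum_n2^{-n}M_n^{-1}p_n(a)=\rho(1,\hat a,x)\in K,$$
where $0<\rho\le1$ and
$$x_n=\rho^{-1}2^{-n}M_n^{-1}\ge n\,\theta(a_n)=n\,w_n(a).$$
By (11), $x\notin D_a$. This contradicts $K\subset P$. ∎

### 4.3 Complexity of the class

*Proof of Theorem 1.5.* Let $\mathcal G\subset\mathcal C$ be the set in question.

*Upper bound.* Given a code, take $P=Q$ and $P_n=Q_n$. By (8), the code lies outside $\mathcal G$ if and only if it admits an escape tree.

The data of an escape tree are a set of finite sequences, countably many integers, and countably many compact subsets of $B^{\mathbb N}$ or of the balls $2^mB$. They range over a standard Borel space. The requirement $\Lambda_s\subset Z_{n,m}$ says two things:

- the first $n$ projections of $\Lambda_s$ lie in $Q_m$;
- for $\max(M,N)<k\le n$, the image of $\Lambda_s$ under $v\mapsto v_1+\dots+v_M+N^{-1}v_k$ is disjoint from $Q_N$.

Thus Definition 3.1 is a countable Boolean combination of conditions stating that a compact set meets a given open ball, or is contained in or disjoint from another compact set. The compact sets involved are obtained from the code and the data by intersections and continuous images. These operations and relations are Borel for the Vietoris topology [7, §§4.F, 11]. Hence $\mathcal C\setminus\mathcal G$ is the projection of a Borel set, and $\mathcal G$ is coanalytic.

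*Lower bound.* We use a theorem of Hurewicz [7, §27.B]. Among the nonempty compact sets $F\subset\{0,1\}^{\mathbb N}$, those consisting only of finitely supported sequences form a complete coanalytic set.

Regard $F$ as a subset of $I\subset T$, and apply Section 4.1 to
$$G_N=(T\times\{0\})\cup\{(t,x)\in F\times I,\quad x\le t,\quad x_k=0\text{ for }k>N\}.$$
The second set is the image of $F\times[0,1]^N$ under a fixed continuous map. Finite unions, continuous images and closed convex hulls are continuous for the Hausdorff distance of $\|\cdot\|_w$. So the code (10) depends continuously on $F$.

Suppose that all elements of $F$ are finitely supported. Then every $D_t$ is compact and convex, so $\Delta_D$ is $\sigma$-convex by (9). Hence $P_D$ contains the sums of its absolutely convergent series, and it has a generator by Corollary 1.1.

Suppose instead that some $t\in F$ has infinite support $J$. The vectors $(1,\hat t,e_n)$, $n\in J$, belong to $P_D$. No convergent series in these vectors with all coefficients positive has its sum in $P_D$, because $D_t$ consists of finitely supported sequences. Hence (Σ) fails, and $P_D$ has no generator.

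We have reduced Hurewicz's set continuously to $\mathcal G$, which is therefore complete. ∎

## A Elementary results

**The space $\ell^{1/2}$.** The set $S=\{x\in\ell^2,\ \sum_k|x_k|^{1/2}\le1\}$ is weakly compact, and its multiples cover $\ell^{1/2}$. By Baire's theorem, every nonempty weakly compact set $F_n\subset\ell^{1/2}$ has a portion $W_n\subset m_nS$. With $\varepsilon_n=4^{-n}/m_n$, the subadditivity of the square root shows that the sums in (1) lie in $S$. So (Σ) holds.

Suppose that (U) holds. By Baire's theorem in the complete metric space $\ell^{1/2}$, one of the closed convex sets contains a translate of $\delta S$ for some $\delta>0$. It then contains a translate of $\delta\,\overline{\operatorname{conv}}\,S$. This is impossible, since $\overline{\operatorname{conv}}\,S$ is the unit ball of $\ell^1$.

**Domains of convex functions.** Let $f$ be proper, lower semicontinuous and convex, with domain $D$. Put $g=1+\|\cdot\|^2+\max(f,0)$ and
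$$K=\{0\}\cup\{r(1,x),\quad r>0,\quad r\,g(x)\le1\}.$$
This set is convex, because the perspective of $g$ is convex. Its elements satisfy $r\le1$ and $\|rx\|\le\sqrt r$. Together with the lower semicontinuity of $g$, this shows that $K$ is bounded and closed. Thus $K$ is a generator of $\operatorname{cone}(\{1\}\times D)$.

Conversely, if $K$ is a generator of this cone and $j_K$ is its gauge, then $x\mapsto j_K(1,x)$ is lower semicontinuous and convex, with domain $D$.
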